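\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\1}{\mathbf 1}
\newcommand{\hZ}{\widehat Z}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\ssum}{\sideset{}{^*}\sum}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Poi}{Poi}

\title[The partially annealed dilute Curie--Weiss model]{The partially annealed dilute Curie--Weiss model: an exact tricritical line and critical limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

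\begin{document}
\begin{abstract}
We study the zero-field Ising ferromagnet on an Erd\H os--R\'enyi graph whose law is biased by the $n$-th power of the partition function. Here $n$ is real; $n=0$ is the quenched and $n=1$ the annealed model. For bounded mean degree, fixed coupling $\beta$ and $n\ge0$, we prove that the phase transition is continuous if and only if $(3n-2)\tanh\beta\le1$. For every real $n$ strictly below this line, we determine the limit of the conditional law of the rescaled magnetisation $N^{-3/4}M_N$ throughout the critical window. It is quartic, with a random quadratic coefficient whose law is explicit. For diverging mean degree the theorem holds for all real $n$, the coefficient is deterministic, and the known quenched and annealed crossover laws are two members of one family. On the line, at the critical point, there are three regimes. For $n<2$, $N^{-5/6}M_N$ has a limit with density proportional to $|x|^{1-n}e^{-Cx^6}$. For $n=2$, $\log|M_N|/\log N$ becomes uniform on $[3/4,5/6]$. For $n>2$, the scale $N^{3/4}$ survives and the random coefficient has a power-law tail. The proofs rest on a sharp inequality for the cavity equation and on a hierarchy of Stein identities for a real number of replicas.
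\end{abstract}
\maketitle

\section{Introduction}

Let $N$ spins $\sigma_1,\dots,\sigma_N\in\{-1,1\}$ interact through independent, identically distributed couplings $J_{ij}\ge0$, $i<j$. Their law may depend on $N$; we assume that it has finite support in a fixed bounded interval. For a field $h\ge0$ put
\[
 M_N=\sum_{i=1}^N\sigma_i,\qquad
 Z_N=\sum_\sigma\exp\Big\{\sum_{i<j}J_{ij}\sigma_i\sigma_j+hM_N\Big\},
\]
and write $\av{\,\cdot\,}$ for the Gibbs average. There are two main examples. In the \emph{sparse model}, $J_{ij}=\beta\varepsilon_{ij}$, where the $\varepsilon_{ij}$ are the edge indicators of $G(N,d/N)$. In the \emph{dense model},
\[
 J_{ij}=\frac{\beta}{2p_NN}(\varepsilon_{ij}+\varepsilon_{ji}),\qquad p_NN\to\infty,
\]
where each directed edge is present independently with probability $p_N$. This is the convention of \cite{ADS26,Eic26,KLS20}; loops do not affect the spins.

Fix a real number $n$. In the \emph{partially annealed} model, the couplings are drawn from their original law reweighted by $Z_N^n$. Given the couplings, \emph{replicas} $\sigma=\sigma^1,\sigma^2,\dots$ are drawn independently from the Gibbs measure. We write $\P$ and $\E$ for the joint law. For $n=0$ this is the quenched model, and for $n=1$ the law of $\sigma$ is the annealed measure.

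Part of the reweighting can be carried out exactly. With $y_{ij}=\tanh J_{ij}$,
\[
 Z_N=2^N\hZ\prod_{i<j}\cosh J_{ij},\qquad
 \hZ=2^{-N}\sum_\sigma e^{hM_N}\prod_{i<j}(1+y_{ij}\sigma_i\sigma_j).
\]
Let $\rho_N$ be the law of $y_{12}$ reweighted by $\cosh^nJ_{12}$. Under $\P$, the array $(y_{ij})$ has density proportional to $\hZ^n$ with respect to the product of copies of $\rho_N$. The \emph{effective parameters} are $\lambda_k=\lambda_{k,N}=N\int y^k\rho_N(dy)$. We assume throughout that, for some $\lambda>0$ and $\theta\in[0,1)$,
\begin{equation}\label{A}
 \lambda_k\longrightarrow\lambda\theta^{k-1}\qquad\text{for every }k\ge1,
\end{equation}
where $0^0=1$. In the sparse model $\theta=\tanh\beta$ and $\lambda=d\cosh^n\beta\tanh\beta$. In the dense model $\theta=0$ and $\lambda=\beta$. The same is true if $d$ and $\beta$ are replaced by convergent sequences. We abbreviate
\[
 r=n-1,\qquad\gamma=\frac\theta{1-\theta},\qquad\kappa=\frac13+\gamma.
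\]

The quartic critical law of the Curie--Weiss model is classical \cite{EN78}, and it was treated by Stein's method in \cite{CS11,EL10}. Apostel, D\"oring and Schubert \cite{ADS26} reduced the annealed dense model to a Curie--Weiss model. Eichelsbacher \cite{Eic26} used this reduction at $\beta=1$ and $p_N^4N^3\to c^{-2}$. He proved that $N^{-3/4}M_N$ has a limit with density proportional to $\exp\{cx^2/48-x^4/12\}$, with a Kolmogorov bound. He also pointed out that the quenched limit of Kabluchko, L\"owe and Schubert \cite{KLS20} has the coefficient $-c/24$ in place of $c/48$. This discrepancy led us to ask what lies between and beyond the two models.

In the sparse regime, annealed critical laws are obtained in \cite{DGGHP16} and the quenched free energy in \cite{DM10,DMS13}. Prodromidis and Sly \cite{PS26} recently found the quenched limit law at the critical point: it is quartic with a Gaussian quadratic coefficient. They use small subgraph conditioning, augmented by path counts. They also note that the normalised second moment of $\hZ$ diverges for $1<d<4$.

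Real replica numbers are familiar in physics, where they describe couplings that evolve slowly at their own temperature \cite{She80,PCS93,WS04}, or large deviations of the disorder \cite{Riv05}. Replica calculations there predict discontinuous transitions for large $n$, and the combination $3n-2$ occurs in the Landau expansion of the fully connected Gaussian model. We claim no novelty for such local expansions. They do not exclude an earlier jump to a distant phase, and for noninteger $n$ there is no finite-dimensional model to expand.

Our first result is the phase diagram of the sparse model, for $h=0$ and $n\ge0$, as $d$ varies at fixed $\beta$ (Theorem~\ref{thm:phase}). If
\begin{equation}\label{line}
 (3n-2)\,\theta\le1,
\end{equation}
the transition takes place at $\lambda=1$ and is continuous. Otherwise it takes place at some $\lambda_c<1$, and the magnetisation jumps. Condition \eqref{line} is equivalent to $r\gamma\le1/3$, and we call its boundary the \emph{tricritical line}. It passes through $n=2$, $\theta=1/4$, which accounts for the number $4$ in \cite{PS26}. As $\theta\to1$ the graph law becomes the random-cluster model with $q=2^n$, and the line ends at the known threshold $q=2$ of that model \cite{BGJ96}.

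Our second result gives the critical fluctuations for every real $n$ with $(3n-2)\theta<1$. For $a\in\R$ let
\begin{equation}\label{nua}
 \nu_a(dw)=\frac1{\zeta(a)}\exp\Big\{\frac a2w^2-\frac\kappa4w^4\Big\}\,dw,
\end{equation}
where $\zeta(a)$ is the normalising constant. If $h=0$ and $\sqrt N(\lambda_1-1)\to s$, the conditional law of $N^{-3/4}M_N$ given the couplings converges in distribution to $\nu_A$ (Theorem~\ref{thm:crit}). Here $A=s$ if $\theta=0$, and for $\theta>0$ the variable $A$ has density proportional to
\begin{equation}\label{lawA}
 \zeta(a)^n\exp\Big\{-\frac{(a-s)^2}{4\gamma}\Big\}.
\end{equation}
The case $n=s=0$ of the sparse model recovers \cite[Theorem~1.2]{PS26} by a different method. In the dense model with $\beta=1$ and $p_N^4N^3\to c^{-2}$, the limiting density is proportional to
\[
 \exp\Big\{\frac{(3n-2)c}{48}x^2-\frac{x^4}{12}\Big\},
\]
which contains the limits of both \cite{KLS20} and \cite{Eic26}.

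Our third result concerns the tricritical line itself (Theorem~\ref{thm:tri}). In the sparse model with $h=0$, $\lambda=1$ and $(3n-2)\theta=1$, we have $n>1$ and
\[
\begin{array}{ll}
 N^{-5/6}M_N\Longrightarrow\text{the law with density proportional to }|x|^{1-n}e^{-n\tau x^6/6},&n<2,\\[1mm]
 \log|M_N|/\log N\Longrightarrow\text{the uniform law on }[3/4,5/6],&n=2,\\[1mm]
 N^{-3/4}M_N\Longrightarrow\text{the mixture of the laws }\nu_a\text{ under \eqref{lawA} with }s=0,&n>2.
\end{array}
\]
The constant $\tau>0$ is given in \eqref{tau}. Unlike \cite{Eic26}, we do not give rates of convergence.

There are two main ingredients. The first is an inequality for the size-biased solution of the cavity equation (Lemma~\ref{lem:key}), which excludes ordered phases at $\lambda\le1$ all the way up to the tricritical line. The second is a hierarchy of Stein identities for the replicas, obtained from a cavity expansion in the manner of Talagrand \cite{Tal11}. In this hierarchy $n$ is merely a coefficient. We show that it determines both the shape \eqref{nua} and the mixing law \eqref{lawA}.

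Section~\ref{sec:comp} collects comparison inequalities. Sections~\ref{sec:phase}, \ref{sec:crit} and~\ref{sec:tri} prove the three results in turn. Appendix~\ref{app} establishes the existence of the pressure, which is needed only for the discontinuous transition.

\section{Comparison inequalities and the cavity system}\label{sec:comp}

From now on we regard $\rho_N$ and $n$ as the data of the model, and write $\E_\rho$ for integration against the product of the $\rho_N$. Constants $c,C>0$ may depend on these data but not on $N$. For a finite nonempty set $U$ of replica indices, define the \emph{overlap}
\[
 q_U=\frac1N\sum_{i=1}^N\prod_{a\in U}\sigma_i^a,\qquad m_a=q_{\{a\}}.
\]
Thus $m_1=M_N/N$. We use the Griffiths, GHS and FKG inequalities in their standard forms \cite{FV17,GHS70}.

\begin{lemma}[Comparison]\label{lem:comp}
Fix $\rho_N$ and $h\ge0$, and write $\E^{(n)}$ for $\E$.
\begin{enumerate}
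\item We have $\hZ\ge1$, and $\hZ$ and all spin correlations are nondecreasing in $(y_{ij})$. The Gibbs covariances $\Cov(\sigma_i,\sigma_j)$ are nonnegative, and their sum is at most $N/h$ if $h>0$.
\item Let $f$ be nondecreasing in $(y_{ij})$. Then $\E^{(n)}f\le\E^{(n')}f$ whenever $n'\ge\max\{n,0\}$. If $n\ge0$ and $\rho_N=(1-p)\delta_0+p\delta_\theta$, then $\E^{(n)}f$ is nondecreasing in $p$.
\item For each integer $l\ge0$, the moment $\av{q_U^l}$ is nonincreasing in $|U|$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\hZ$ is a polynomial in the $y_{ij}$ with nonnegative coefficients and constant term $\cosh^Nh$. By GHS, $\av{M_N}$ is concave in $h\ge0$, so its derivative is at most $\av{M_N}/h\le N/h$. The rest of (1) is Griffiths' second inequality.

That inequality also shows that $\log\hZ$ is supermodular. Hence the couplings are positively associated under $\E^{(n')}$ for $n'\ge0$. Lowering $n'$ to $n$ multiplies their density by a nonincreasing function, and raising $p$ multiplies it by a nondecreasing one. This gives (2). Finally, $\av{q_U^l}=N^{-l}\sum\av{\sigma_{i_1}\cdots\sigma_{i_l}}^{|U|}$, and each correlation lies in $[0,1]$.
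\end{proof}

The \emph{cavity system} is the model on the first $N-1$ sites, with the same $\rho_N$, $n$ and $h$. We mark its quantities by a minus sign. Put $y_i=y_{iN}$ and $Y=\sum_{i<N}y_i$, and let $\E_y$ integrate these variables against $\rho_N$. For $\epsilon\in\{-1,0,1\}$ set
\[
 w_\epsilon(\sigma)=\prod_{i<N}(1+\epsilon y_i\sigma_i),\qquad
 z=\frac{\hZ}{\hZ^-}=\frac12\av{e^hw_1+e^{-h}w_{-1}}_-.
\]
Given the cavity couplings, the law of $(y_i)$ under $\P$ has density $z^n/\E_yz^n$. We shall often use
\begin{equation}\label{Ybounds}
 1\le z\le e^{h+Y},\qquad e^{-CY}\le w_\epsilon\le e^Y,\qquad
 \E_ye^{tY}\le e^{(e^t-1)\lambda_1}\quad(t\ge0).
\end{equation}

\section{The cavity equation and the tricritical line}\label{sec:phase}

\subsection{The cavity equation}
For a finite collection $\xi$ of points in $[0,1)$, put $\ell_s(\xi)=\prod_{y\in\xi}(1+sy)$ and
\[
 z(\xi)=\frac{e^h\ell_1+e^{-h}\ell_{-1}}2,\qquad
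 x(\xi)=\frac{e^h\ell_1-e^{-h}\ell_{-1}}{2z(\xi)}\in[0,1).
\]
Adding a point $y$ multiplies $z$ by $1+xy$ and replaces $x$ by $x\oplus y=(x+y)/(1+xy)$.

Let $\pi$ be a probability measure on $[0,1]$ with mean $\mu$. For $\theta>0$, let $\xi$ be under $\sE_0$ the Poisson process whose intensity $\Pi$ is $\lambda/\theta$ times the image of $\pi$ under $x\mapsto\theta x$. Put
\[
 V(\pi)=\sE_0z^n,\qquad\sE[\,\cdot\,]=\sE_0[z^n\,\cdot\,]/V(\pi),
\]
and let $T\pi$ be the law of $x(\xi)$ under $\sE$. For $\theta=0$ put $V(\pi)=\cosh^n(h+\lambda\mu)$ and $T\pi=\delta_{\tanh(h+\lambda\mu)}$. Both $V$ and $T$ are weakly continuous. Let $\pi_N$ be the empirical law of the local magnetisations $\av{\sigma_i}$.

\begin{lemma}[Limits are fixed points]\label{lem:fix}
Let the fields $h_N>0$ satisfy $h_N\to h\in[0,\infty)$ and $Nh_N\to\infty$. Then every subsequential limit in distribution of $\pi_N$ satisfies $\pi=T\pi$ almost surely.
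\end{lemma}

\begin{proof}
Put $x_i=\av{\sigma_i}_-$, and let $\pi^-$ be the empirical law of these numbers. The functions $e^Y\sum_{i<k}y_i\sigma_i\pm\prod_{i<k}(1+\epsilon y_i\sigma_i)$ are nondecreasing in $\sigma$, so they are positively correlated with $\sigma_k$. Factoring off one site at a time gives
\begin{equation}\label{factor}
 \Big|\av{w_\epsilon}_--\prod_{i<N}(1+\epsilon y_ix_i)\Big|
 \le e^{2Y}\sum_{i<k}y_iy_k\Cov_-(\sigma_i,\sigma_k).
\end{equation}
The last sum has $\E_y$-mean at most $\lambda_1^2/(Nh_N)\to0$. By \eqref{A}, $Ny\rho_N(dy)$ converges weakly to $\lambda\delta_\theta$. Hence, for imaginary $u,u'$,
\[
 \E_y\prod_{i<N}(1+y_ix_i)^u(1-y_ix_i)^{u'}
 =\exp\Big\{\lambda\int\frac{(1+\theta x)^u(1-\theta x)^{u'}-1}\theta\,\pi^-(dx)\Big\}+o(1),
\]
where the quotient is read as a limit if $\theta=0$. The exponential is the corresponding transform of $(\ell_1,\ell_{-1})$, or of $(e^{\lambda\mu},e^{-\lambda\mu})$ if $\theta=0$. By \eqref{Ybounds} and compactness it follows that, for continuous $f$ and uniformly in the cavity couplings,
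\begin{equation}\label{onesite}
 \E_y\big[z^nf(\av{\sigma_N})\big]=V(\pi^-)\,(T\pi^-)(f)+o(1).
\end{equation}

The differences $\av{\sigma_i}-x_i$, $i<N$, are nonnegative. Their sum is $(2z)^{-1}\Cov_-(M_{N-1},e^{h_N}w_1+e^{-h_N}w_{-1})$, which is at most $Ce^Y\sqrt{N/h_N}=e^Yo(N)$. So $\pi_N$ and $\pi^-$ are close in probability. For continuous $\Phi$, symmetry between sites and \eqref{onesite} now give
\[
 \E[\pi_N(f)\Phi(\pi_N)]=\E[f(\av{\sigma_N})\Phi(\pi^-)]+o(1)=\E[(T\pi_N)(f)\Phi(\pi_N)]+o(1).
\]
Take $\Phi(\pi)=\pi(f)-(T\pi)(f)$, with $f$ in a countable dense set.
\end{proof}

\subsection{An inequality for ordered fixed points}
In this subsection $h=0$, $n\ge1$ and $\theta>0$. We call a fixed point $\pi\ne\delta_0$ \emph{ordered}; its mean $\mu$ lies in $(0,1)$. Under $\sE$, the variable $x=x(\xi)$ has law $\pi$. Let $v$ be independent of $\xi$, with the size-biased law $x\pi(dx)/\mu$. Put $v_k=\sE v^k$, so that $\sE x^2=\mu v_1$ and $v_1\ge\mu$. Finally, define
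\[
 \omega(\xi)=\frac1{2z(\xi)}\int_{-1}^1\ell_s(\xi)\,ds=\int_0^1\frac{z(s\xi)}{z(\xi)}\,ds.
\]

\begin{lemma}[Size-biased cavity equation]\label{lem:key}
Let $\pi$ be an ordered fixed point. For bounded measurable $f$,
\begin{equation}\label{keyid}
 \sE f(v)=\lambda\,\sE\big[\omega\,(1+\theta xv)^rf(x\oplus\theta v)\big].
\end{equation}
If $f$ is also nonnegative and nondecreasing, then
\begin{equation}\label{keyineq}
 \frac{\artanh\mu}\mu\,\sE f(v)\le\lambda\,\sE\big[(1+\theta xv)^rf(x\oplus\theta v)\big].
\end{equation}
\end{lemma}

\begin{proof}
We have $zx=\frac12(\ell_1-\ell_{-1})=\frac12\int_{-1}^1\sum_{y\in\xi}y\,\ell_s(\xi\setminus y)\,ds$. Multiply by $z^rf(x)$ and apply the Mecke formula. This gives
\[
 \sE[xf(x)]=\int y\,\sE\big[\omega\,(1+xy)^rf(x\oplus y)\big]\,\Pi(dy).
\]
Since $y\Pi(dy)$ is $\lambda\mu$ times the law of $\theta v$, this is \eqref{keyid}.

Adding a point $y$ multiplies $z(s\xi)$ by $1+sy\,x(s\xi)\le1+y\,x(\xi)$. Hence $\omega$ decreases when points are added, while $x$ increases. Under $\sE$, the process $\xi$ has conditional intensity $(1+x(\xi)y)^n\Pi(dy)$, which increases with $\xi$. Such a process is positively associated \cite{GK97}. The right-hand side of \eqref{keyid} is therefore at most $\sE\omega$ times that of \eqref{keyineq}.

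It remains to bound $\sE\omega$. Let $L(s)=\sE_0[z^r\ell_s]$ for $|s|\le1$, and $g(x)=\int y(1+xy)^r\,\Pi(dy)$. Since $g$ is nondecreasing, the Mecke formula gives
\[
 L'(s)=\sE_0[z^r\ell_s\,g(x)],\qquad
 L''(s)=\sE_0\Big[z^r\ell_s\int y(1+xy)^rg(x\oplus y)\,\Pi(dy)\Big]\ge\sE_0[z^r\ell_s\,g(x)^2].
\]
By Cauchy--Schwarz, $L$ is log-convex. As $L(\pm1)=(1\pm\mu)V(\pi)$,
\[
 \sE\omega=\frac1{2V(\pi)}\int_{-1}^1L(s)\,ds
 \le\frac12\int_{-1}^1(1+\mu)^{\frac{1+s}2}(1-\mu)^{\frac{1-s}2}\,ds=\frac\mu{\artanh\mu}.\qedhere
\]
\end{proof}

\begin{proposition}[Ordered fixed points]\label{prop:fp}
Let $h=0$, $n\ge1$ and $0<\theta<1$. The constants below depend only on $n$ and $\theta$.
\begin{enumerate}
\item If $(3n-2)\theta\le1$ and $\lambda\le1$, there is no ordered fixed point.
\item Every ordered fixed point satisfies $1\le\lambda(1+C\mu)$.
\item If $(3n-2)\theta=1$ and $\lambda-1>0$ is small enough, every ordered fixed point satisfies $\lambda-1\le C\mu^3$.
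\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that there is one. Put $\delta=1-\theta$ and
\begin{equation}\label{Lambda}
 \Lambda=\frac{\artanh\mu}\mu>1+\frac{\mu^2}3+\frac{\mu^4}5.
\end{equation}
The right-hand side of \eqref{keyineq} increases with $\lambda$ and $r$, so we may use it with $\lambda=1$ and $r=\delta/(3\theta)$. For $f(v)=v^k$ it reads
\begin{equation}\label{vk}
 \Lambda v_k\le\sE\big[(1+\theta xv)^{r-k}(x+\theta v)^k\big].
\end{equation}
If $\theta\ge1/4$, then $r\le1$. The case $k=1$ gives $\delta v_1\le\mu$, and the case $k=0$ gives $\Lambda\le1+r\theta\mu v_1\le1+\mu^2/3$. This contradicts \eqref{Lambda}.

Now let $\theta<1/4$ and $\alpha=\frac25(1-4\theta)$. We have $(r-1)\theta=(1-4\theta)/3$ and $e^{1/3}<\frac43+\frac1{16}<\frac75$. Hence, for $0\le t\le1$,
\[
 (1+\theta t)^r\le e^{\delta t/3}\le1+\frac{\delta t}3+\frac{\delta^2t^2}{16},\qquad
 (1+\theta t)^{r-1}\le1+\alpha t.
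\]
The case $k=2$ of \eqref{vk} gives $v_2\le(1+\alpha)\{(1+2\theta)\mu v_1+\theta^2v_2\}$. Since $(1+\alpha)(1+2\theta)\le8/5$ and $(1+\alpha)\theta^2\le1/5$, we get $v_2\le2\mu v_1\le2v_1^2$. The case $k=1$ then gives
\[
 \Lambda v_1\le\mu+\theta v_1+\alpha\mu(v_1^2+\theta v_2)\le\mu+\theta v_1+\tfrac25\delta^2\mu v_1^2,
\]
because $(1-4\theta)(1+2\theta)\le\delta^2$. Put $u=\delta v_1/\mu$, so that $\mu u\le1$. Using $\Lambda-\theta\ge\delta(1+\mu^2/3)$, we obtain
\[
 u-1\le\mu^2u\big(\tfrac25u-\tfrac13\big).
\]
If $u\ge1.1$, this implies $u+1/(3u)\le1.4$, which is false. Thus $u<1.1$, and the same inequality yields $u\le1+0.12\mu^2$. Finally, the case $k=0$ gives
\[
 \Lambda\le1+\frac{\delta\mu v_1}3+\frac{\delta^2\mu v_1v_2}{16}
 \le1+\frac{\mu^2u}3+\frac{\mu^4u^2}8\le1+\frac{\mu^2}3+0.192\,\mu^4,
\]
again contradicting \eqref{Lambda}.

(2) Take $f=1$ in \eqref{keyineq} and use $(1+\theta xv)^r\le1+Cx$.

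(3) With $f(v)=v$, \eqref{keyineq} gives $v_1\le C\mu+\lambda\theta v_1$, so $v_1\le C\mu$. Let $e_k$ be the elementary symmetric polynomials of $\xi$. Then $z=\sum e_k$ and $z\omega=\sum e_k/(k+1)$, with sums over even $k$. For $k\ge2$ we have $\frac k{k+1}e_k\le\frac23\binom k2e_k\le\frac23e_2e_{k-2}$, so $0\le1-\omega\le\frac23e_2$. By the Mecke formula,
\[
 \sE(1-\omega)\le\frac13\Big(\int y(1+y)^n\,\Pi(dy)\Big)^2\le\frac{\lambda^2\mu^2}3(1+C\mu).
\]
Now \eqref{keyid} with $f(v)=v$ gives $v_1\ge\sE[x\oplus\theta v]-\sE(1-\omega)\ge\mu+\theta v_1-C\mu^2$. With $f=1$ it gives
\[
 \frac1\lambda\ge\sE(1+\theta xv)^r-\sE(1-\omega)\,\sE(1+\theta v)^r
 \ge1+r\gamma\mu^2-\frac{\lambda^2\mu^2}3-C\mu^3,
\]
where we used $\sE x^2v^2\le\mu v_1^2$. Since $r\gamma=1/3$, we get $\lambda-1\le C\mu^3+C(\lambda-1)\mu^2$. This proves the claim for small $\mu$, and otherwise it is trivial.
\end{proof}

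\subsection{The phase diagram}

\begin{lemma}[Concentration]\label{lem:conc}
Let $h=0$ and $\lambda\le1$, and let $n\in\R$ satisfy \eqref{line}. For every $\delta>0$ there is $c>0$ such that $\P(|q_U|>\delta)\le2e^{-cN}$ for all $U$ and all large $N$.
\end{lemma}

\begin{proof}
First let $n\ge1$. The only zero-field fixed point is $\delta_0$. This is Proposition~\ref{prop:fp}(1) if $\theta>0$, and it follows from $\mu=\tanh(\lambda\mu)$ if $\theta=0$. Write $\E_h$ for the model with field $h$. By Lemma~\ref{lem:fix}, $\E_{h_N}m_1\to0$ along any subsequence on which $h_N\to0$ and $Nh_N\to\infty$. A diagonal argument gives a fixed $h>0$ such that $\E_hm_1\le\delta/2$ for all large $N$. The function $h\mapsto\log\E_\rho\hZ^n$ is convex, with derivative $nN\E_hm_1$. By Jensen's inequality, in zero field,
\[
 \big(\E\cosh(hNm_1)\big)^n\le\E\av{e^{hM_N}}^n\le e^{nhN\delta/2}.
\]
Parts (2) and (3) of Lemma~\ref{lem:comp} now give $\E\cosh(hNq_U)\le e^{hN\delta/2}$ for all $U$, and also for $n<1$ by comparison with $n=1$. Apply Markov's inequality.
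\end{proof}

\begin{theorem}[The tricritical line]\label{thm:phase}
Consider the sparse model with $h=0$ and fixed $\beta>0$, $n\ge0$. Parametrise $d$ by $\lambda=d\cosh^n\beta\tanh\beta$, and put $S_N(\lambda)=\E(M_N/N)^2$.
\begin{enumerate}
\item If $(3n-2)\tanh\beta\le1$, then $S_N(\lambda)\to0$ for $\lambda\le1$ and $\liminf_NS_N(\lambda)>0$ for $\lambda>1$. Moreover, $\limsup_NS_N(\lambda)\to0$ as $\lambda\downarrow1$.
\item If $(3n-2)\tanh\beta>1$, there are $\lambda_c\in(0,1)$ and $c>0$ such that $S_N(\lambda)\to0$ for $\lambda<\lambda_c$ and $\liminf_NS_N(\lambda)\ge c$ for all $\lambda>\lambda_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\rho_N=(1-p)\delta_0+p\delta_\theta$, where $N\theta p=\lambda+O(1/N)$ and $N\theta\,dp/d\lambda=1+O(1/N)$. By Lemma~\ref{lem:comp}, $S_N$ is nondecreasing.

(1) The first and last claims follow from Lemma~\ref{lem:conc}, which allows parameters that converge to $1$ as $N\to\infty$. For the second claim, Lemma~\ref{lem:comp}(2) lets us take $n=0$ with the same $\rho_N$. By the random-cluster comparison inequality \cite{Gri06}, $\av{\sigma_i\sigma_k}$ is at least the probability that $i$ and $k$ remain connected when each edge is kept with probability $\theta$. The thinned graph is $G(N,\theta p)$, which has a giant component if $\lambda>1$.

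(2) For any $n\ge1$, let $\psi_{n,N}=N^{-1}\log\E_\rho\hZ^n$. Adding the edge $ik$ multiplies $\hZ$ by $1+\theta\av{\sigma_i\sigma_k}$. In particular, each edge has conditional probability $O(1/N)$ given the others. Differentiating in $p$ therefore gives, for any $h\ge0$,
\[
 \partial_\lambda\psi_{n,N}=\frac1{2\theta}\E\big[(1+\theta\av{\sigma_1\sigma_2})^n-1\big]+O(1/N),
\]
and hence
\begin{equation}\label{dpsi}
 \tfrac12\E m_1^2-O(1/N)\le\partial_\lambda\psi_{n,N}\le C\,\E m_1^2+O(1/N).
\end{equation}
By Proposition~\ref{prop:pressure} and \eqref{dpsi}, the zero-field limit $\psi_n(\lambda)=\lim_N\psi_{n,N}$ exists. It is nonnegative, nondecreasing and continuous. The limit is the same for the fields $h_N=N^{-1/2}$, which we use in the next paragraph.

We claim that if $\psi=\psi_n(\lambda)>0$, then every subsequential limit of $\pi_N$ is almost surely an ordered fixed point. Clearly $\P(\hZ^n\le e^{N\psi/2})\le e^{N\psi/2}/\E_\rho\hZ^n\to0$. Adding the edges of the graph $G$ one at a time and using Griffiths' inequality, we get
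\[
 \log\hZ\le Nh_N+\sum_{ik\in G}\av{\sigma_i\sigma_k}_{G\setminus ik}.
\]
The event $B=\{\av{m_1}<\delta\}$ is preserved when an edge is deleted. The bound on conditional edge probabilities and Lemma~\ref{lem:comp}(1) thus give
\[
 \E[\1_B\log\hZ]\le Nh_N+\frac CN\E\big[\1_B\av{M_N^2}\big]\le CN(\delta^2+N^{-1/2}).
\]
Hence $\limsup_N\P(B)\le C\delta^2/\psi$, and the claim follows from Lemma~\ref{lem:fix}.

Suppose now that on an interval $(\lambda,\lambda']$ we have $\psi_n>0$ and all ordered fixed points have mean at least $\mu_0$. The claim, \eqref{dpsi} and Fatou's lemma give
\begin{equation}\label{growth}
 \psi_n(\lambda')-\psi_n(\lambda)\ge\tfrac12\mu_0^2(\lambda'-\lambda).
\end{equation}

Let $n_*=(2+1/\theta)/3$, so that $1<n_*<n$. By part (1) and \eqref{dpsi}, $\psi_{n_*}>0$ on $(1,\infty)$. Apply \eqref{growth} on $(1+\eta/2,1+\eta]$. By Proposition~\ref{prop:fp}(3), $\psi_{n_*}(1+\eta)\ge c\eta^{5/3}$ for small $\eta>0$. The likelihood ratio of the product measures with parameters $1+\eta$ and $1$ has $t$-th moment $\exp\{\frac N{2\theta}((1+\eta)^t-1-t\eta)+O(1)\}$. H\"older's inequality therefore yields
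\[
 c\eta^{5/3}\le\psi_{n_*}(1+\eta)\le\frac{n_*}n\psi_n(1)+C\eta^2.
\]
Thus $\psi_n(1)>0$, and $\lambda_c=\inf\{\lambda:\psi_n(\lambda)>0\}$ is less than $1$. By Proposition~\ref{prop:fp}(2) there is no ordered fixed point for small $\lambda$, so $\lambda_c>0$.

For $\lambda<\lambda_c$, \eqref{dpsi} and monotonicity give $S_N(\lambda)\to0$. On $(\lambda_c,(1+\lambda_c)/2]$, Proposition~\ref{prop:fp}(2) bounds the means of ordered fixed points away from zero. For such $\lambda$, \eqref{growth} and \eqref{dpsi} give
\[
 c(\lambda-\lambda_c)\le\psi_n(\lambda)-\psi_n(\lambda_c)\le C(\lambda-\lambda_c)\liminf_NS_N(\lambda).
\]
Monotonicity extends the resulting lower bound to all larger $\lambda$.
\end{proof}

\section{The critical window and the crossover in the replica number}\label{sec:crit}

In this section and the next, $h=0$ and $\lambda=1$. We treat two settings together, each with its own order $j$ of expansion:
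\begin{itemize}
\item[(C)] $(3n-2)\theta<1$, $\sqrt N(\lambda_1-1)\to s\in\R$, and $j=2$;
\item[(T)] $(3n-2)\theta=1$, $\lambda_k=\theta^{k-1}+O(1/N)$ for each $k$, $s=0$, and $j=3$.
\end{itemize}

\subsection{Stein identities for a real number of replicas}
Give $q_U$ the \emph{weight} $\min\{|U|,j\}$. The weight of a monomial $q_{U_1}\cdots q_{U_l}$ is the sum of the weights of its factors, and its \emph{parity} is the symmetric difference of $U_1,\dots,U_l$. Put
\[
 \Theta=\max\Big\{N^{-1/(2j)},\ \max_U|q_U|^{1/\min\{|U|,j\}}\Big\}\le1,
\]
where $U$ ranges over the nonempty subsets of a fixed finite set of replicas, large enough for the formula at hand. A monomial of weight $w$ is bounded by $\Theta^w$, and $1/N\le\Theta^{2j}$.

A superscript minus on a function of the overlaps means that the term $i=N$ is omitted from each overlap. This changes $\Theta$ by at most a bounded factor. Write $\epsilon_a=\sigma_N^a$ and $\epsilon_S=\prod_{a\in S}\epsilon_a$. When a test function depends on the first $k$ replicas, we write
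\[
 \ssum_bx_b=\sum_{b=2}^kx_b+(n-k)x_{k+1}.
\]
We identify monomials that differ by a relabelling of indices larger than $k$, since they have the same expectation against the test function.

\begin{lemma}[Cavity expansion]\label{lem:cav}
Let $\emptyset\ne S\subset[k]$. There is a polynomial $P_S$ in the overlaps, with coefficients bounded in $N$ and all monomials of parity $S$, such that for every function $F$ of $(\sigma_i^a)_{i<N,\,a\le k}$,
\begin{equation}\label{cav}
 \E[\epsilon_SF]=\E[P_SF]+O\big(\E[|F|\Theta^{2j}]\big).
\end{equation}
The implied constant does not depend on $F$. Up to monomials of higher weight,
\begin{gather*}
 P_1=\lambda_1m_1-\frac{\lambda_1^3}3m_1^3+\lambda_1\lambda_2\ssum_bq_{1b}m_b,\qquad
 P_{12}=\lambda_2q_{12}+\lambda_1^2m_1m_2,\\
 P_{123}=\lambda_3q_{123}+\lambda_1\lambda_2(m_1q_{23}+m_2q_{13}+m_3q_{12})+\lambda_1^3m_1m_2m_3\qquad(\text{if }j=3).
\end{gather*}
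\end{lemma}

\begin{proof}
Let $\mathsf c=(w_1+w_{-1})/2$, $\mathsf s=(w_1-w_{-1})/2$ and $\mathcal N=\E_-\E_yz^n$. Then $|\mathsf s|\le\mathsf c$ and $z=\av{\mathsf c}_-$. For every $S\subset[k]$, including the empty set,
\begin{equation}\label{exact}
 \mathcal N\,\E[\epsilon_SF]=\E_-\Big[F\,\E_y\Big\{z^{n-k}\prod_{a\in S}\mathsf s(\sigma^a)\prod_{a\in[k]\setminus S}\mathsf c(\sigma^a)\Big\}\Big].
\end{equation}
By \eqref{Ybounds}, $\mathcal N\asymp1$. For the same reason, $\E$ and $\E_-$ agree up to bounded factors on nonnegative functions of a fixed number of cavity replicas.

For disjoint sets $S,S'$, put $\Gamma_{S,S'}=\E_y\prod_{a\in S}\mathsf s(\sigma^a)\prod_{b\in S'}(\mathsf c(\sigma^b)-1)$. For a finite set $I$ and numbers $e_a\in\{-1,0,1\}$, independence of the $y_i$ gives
\[
 \E_y\prod_{a\in I}w_{e_a}(\sigma^a)
 =\prod_{i<N}\Big(1+\frac1N\sum_U\lambda_{|U|}\prod_{a\in U}e_a\sigma_i^a\Big)
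 =\exp\Big\{\sum_U\lambda_{|U|}q_U^-\prod_{a\in U}e_a\Big\}+O(1/N),
\]
with sums over nonempty $U\subset I$. Recall that $w_0=1$. Hence $\Gamma_{S,S'}$ is, up to $O(1/N)$, a part of the power series of $\exp\{\sum_{U\subset S\cup S'}\lambda_{|U|}q_U^-\}$. It consists of the monomials in which each $a\in S$ occurs an odd number of times and each $b\in S'$ a positive even number of times. If $|S'|\ge j$, such a monomial covers $j$ indices twice, so its weight is at least $2j$ and $\Gamma_{S,S'}=O(\Theta^{2j})$.

Fix an integer $L\ge\max\{n-k,j\}$. Since $z\ge1$, Taylor's theorem gives
\[
 z^{n-k}=\sum_{l<L}\binom{n-k}l(z-1)^l+O\big((z-1)^L\big).
\]
Moreover, $(z-1)^l=\av{\prod_{b=k+1}^{k+l}(\mathsf c(\sigma^b)-1)}_-$. Insert this into \eqref{exact} and write $\mathsf c=1+(\mathsf c-1)$. In the remainder term first bound $|\mathsf s|$ by $\mathsf c$; what is left is a sum of terms $\Gamma_{\emptyset,S'}$ with $|S'|\ge j$. We obtain
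\begin{equation}\label{AS}
\begin{gathered}
 \mathcal N\,\E[\epsilon_SF]=\E_-[A_{S,k}F]+O\big(\E[|F|\Theta^{2j}]\big),\\
 A_{S,k}=\sum_{l<L}\binom{n-k}l\sum_{S'\subset[k]\setminus S}\Gamma_{S,\,S'\cup\{k+1,\dots,k+l\}},
\end{gathered}
\end{equation}
where each $\Gamma$ is now replaced by its power series, truncated below weight $2j$.

Apply \eqref{AS} with $S=\emptyset$ to a function $G$ of $k'$ cavity replicas. It gives
\[
 \E_-G=\mathcal N\,\E G-\E_-[(A_{\emptyset,k'}-1)G]+O\big(\E[|G|\Theta^{2j}]\big).
\]
The monomials of $A_{\emptyset,k'}-1$ have empty parity and weight at least $2$. Starting from $G=A_{S,k}F$ and iterating $j$ times proves \eqref{cav}; the passage from $q_U^-$ to $q_U$ costs $O(1/N)$. Modulo weight $4$,
\begin{align*}
 A_{\emptyset,k}&=1+\frac{\lambda_1^2}2\Big(m_1^2+\ssum_bm_b^2\Big),\\
 A_{\{1\},k}&=\lambda_1m_1+\frac{\lambda_1^3}6m_1^3+\ssum_b\Big(\frac{\lambda_1^3}2m_1m_b^2+\lambda_1\lambda_2q_{1b}m_b\Big),
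\end{align*}
which gives $P_1$. The stated terms of $P_{12}$ and $P_{123}$ are the lowest terms of $\Gamma_{S,\emptyset}$.
\end{proof}

By symmetry between sites, $\E[q_SG]=\E[\epsilon_SG]$ for any function $G$ of finitely many overlaps. Hence
\begin{equation}\label{overlap}
 \E[(q_S-P_S)G]=O\big(\E\big[|G^-|\Theta^{2j}+|G-G^-|\big]\big).
\end{equation}

\begin{proposition}[Approximate Stein identities]\label{prop:stein}
Let $F\in C^2(\R^k)$ be evaluated at $m=(m_1,\dots,m_k)$. Let $F_i$ be the supremum of $|\nabla^iF|$ over the cube of radius $1/N$ around $m$. With $\gamma_N=\lambda_1^3\lambda_2/(1-\lambda_2)$,
\begin{equation}\label{stein}
\begin{split}
 \frac1N\E\,\partial_1F={}&\E\Big[Fm_1\Big\{1-\lambda_1+\frac{\lambda_1^3}3m_1^2-\gamma_N\ssum_bm_b^2+Q\Big\}\Big]\\
 &+O\big(\E\big[F_0\Theta^{2j}+F_1\Theta/N+F_2/N^2\big]\big).
\end{split}
\end{equation}
Here $Q=0$ if $j=2$. If $j=3$, then $Q$ is a quadratic form in finitely many of the $m_a^2$, with bounded coefficients. Both $Q$ and the implied constant depend on $F$ only through $k$.
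\end{proposition}

\begin{proof}
We have $\E[m_1F]=\E[\epsilon_1F]$ and $F=F^-+N^{-1}\sum_a\epsilon_a(\partial_aF)^-+O(F_2/N^2)$. The term $a=1$ gives the left-hand side of \eqref{stein}. By \eqref{cav}, the terms $a\ne1$ are $O(\E[F_1\Theta^2]/N)$. Thus $N^{-1}\E\,\partial_1F=\E[(m_1-P_1)F]$ up to the stated error.

We now eliminate the higher overlaps from $m_1-P_1$. Monomials of weight at least $2j$ belong to the error. These include every monomial of parity $\{1\}$ with a factor $q_U$, $|U|>j$, because its other factors must cover $U\setminus\{1\}$. Consider a remaining monomial $q_Sg$ with $2\le|S|\le j$. Its parity forces $g$ to be nonconstant. Hence \eqref{overlap} with $G=Fg$ allows us to replace $q_S$ by
\[
 (P_S-\lambda_{|S|}q_S)/(1-\lambda_{|S|}),
\]
within the stated error. This preserves parity. Each new monomial either has higher weight, or has $q_S$ replaced by a product of overlaps of smaller sets. So after finitely many steps only monomials in the $m_a$ of parity $\{1\}$ and degree less than $2j$ remain. Lemma~\ref{lem:cav} gives those of degrees $1$ and $3$, and those of degree $5$ define $m_1Q$.
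\end{proof}

\begin{lemma}[The sextic coefficient]\label{lem:tau}
In setting (T), the sum of the coefficients of $Q$ is $\tau+O(1/N)$, where
\begin{equation}\label{tau}
 \tau=\frac8{15}-\frac{1-3\gamma}9\Big\{3+\gamma+\frac{(1+3\gamma)^2}{2(1+2\gamma)}\Big\}>0.
\end{equation}
\end{lemma}

\begin{proof}
We may replace $\lambda_k$ by $\theta^{k-1}$. In all polynomials substitute $a,b,e,0$ for $\lambda_{|U|}q_U$, according as $|U|=1,2,3$ or $|U|\ge4$. Then $\Gamma_{S,S'}$ depends only on $i=|S|$ and $l=|S'|$. By \eqref{AS} and Vandermonde's identity, $P_S$ becomes, modulo weight $6$,
\[
 \bar P_i=\sum_l\binom{n-i}l\Gamma_{i,l}\Big/\sum_l\binom nl\Gamma_{0,l}.
\]
This does not depend on $k$, and its coefficients are polynomials in $n$. For integer $n\ge3$, it is the mean of $\epsilon_1\cdots\epsilon_i$ for $n$ spins with field $a$, pair coupling $b$ and triple coupling $e$. Up to weight $6$, the logarithm of their normalised partition function is
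\[
 n\log\cosh a+\binom n2\Big(b\tanh^2a+\frac{b^2}2\Big)+\binom n3\Big(3a^2b^2+b^3+a^3e+3abe+\frac{e^2}2\Big).
\]
Indeed, every spin that occurs in a cumulant occurs at least twice, so at most three spins are involved. Differentiating gives, for all real $n$ and up to weights $5$, $4$ and $3$ respectively,
\begin{align*}
 \bar P_1&=\tanh a+rb\big(a-\tfrac43a^3\big)+r(r-1)\big(ab^2+\tfrac12e(a^2+b)\big),\\
 \bar P_2&=\tanh^2a+b+(r-1)(2a^2b+b^2+ae),\qquad\bar P_3=a^3+3ab+e.
\end{align*}
Under our substitution, the elimination in Proposition~\ref{prop:stein} amounts to solving $b=\theta\bar P_2$ and $e=\theta^2\bar P_3$ as power series in $a$. With $e_3=\gamma^2(1+3\gamma)/(1+2\gamma)$, the solution is
\[
 e=e_3a^3+\cdots,\qquad b=\gamma a^2+\gamma\big\{-\tfrac23+(r-1)(2\gamma+\gamma^2+e_3)\big\}a^4+\cdots.
\]
The required sum is the coefficient of $a^5$ in $a-\bar P_1$, namely
\[
 -\tfrac2{15}+2r\gamma-r(r-1)\big\{3\gamma^2+\gamma^3+\tfrac12e_3(1+3\gamma)\big\}.
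\]
For $r\gamma=1/3$ this equals $\tau$. Positivity is clear for $\gamma\ge1/3$. For $\gamma<1/3$ the braces in \eqref{tau} are at most $68/15$, so $\tau\ge4/135$.
\end{proof}

\begin{lemma}[Moments]\label{lem:mom}
In both settings, $\E\Theta^p\le C_pN^{-p/(2j)}$ for every $p\ge1$.
\end{lemma}

\begin{proof}
Let $p$ be a multiple of $12$, and put $\eta^p=\E\Theta^p$. By Lemma~\ref{lem:comp}(3),
\begin{equation}\label{eta}
 \eta^p\asymp N^{-p/(2j)}+\sum_{i\le j}\E q_{[i]}^{p/i}.
\end{equation}
By Lemma~\ref{lem:conc}, $\E\Theta^{p+1}=o(\eta^p)$. Suppose that $N\eta^{2j}\to\infty$ along a subsequence. Along it, $N^{-l/(2j)}\E\Theta^{p-l}=o(\eta^p)$ for $1\le l\le p$. Apply \eqref{stein} with $k=1$ and $F=m_1^{p+1-2j}$. The left-hand side, the error and the term containing $1-\lambda_1$ are all $o(\eta^p)$.

In setting (C) we get $\frac13\E m_1^p-r\gamma\,\E m_1^{p-2}m_2^2=o(\eta^p)$. Since $0\le\E m_1^{p-2}m_2^2\le\E m_1^p$ and $r\gamma<1/3$, it follows that $\E m_1^p=o(\eta^p)$.

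In setting (T), exchangeability of the replicas gives
\[
 \tfrac16\E\big[(m_1^{p-4}-m_2^{p-4})(m_1^2-m_2^2)\big]+\E[m_1^{p-4}Q]=o(\eta^p).
\]
The first expectation is at least $B=\E[m_1^{p-6}(m_1^2-m_2^2)^2]\ge0$, so $B=O(\eta^p)$. By Lemma~\ref{lem:tau},
\[
 |Q-\tau m_1^4|\le C\Theta^2\sum_b|m_1^2-m_b^2|+C/N.
\]
By Cauchy--Schwarz, $\E[m_1^{p-4}\Theta^2|m_1^2-m_b^2|]\le(B\,\E\Theta^{p+2})^{1/2}=o(\eta^p)$. Hence $\tau\E m_1^p=o(\eta^p)$ in this setting too.

Finally, use \eqref{overlap} with $S=[i]$ and $G=q_S^{p/i-1}$, for $2\le i\le j$. Here $|G-G^-|\le C\Theta^{p-2i}/N$. Each monomial of $P_S-\lambda_iq_S$ has weight greater than $i$, or has weight $i$ and contains a factor $m_a$. Thus
\[
 (1-\lambda_i)\,\E q_S^{p/i}\le C\,\E[|m_1|\Theta^{p-1}]+o(\eta^p)=o(\eta^p).
\]
All terms on the right of \eqref{eta} are now $o(\eta^p)$, a contradiction.
\end{proof}

\subsection{A Stein characterisation of the random limit law}
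Put $W_a=N^{1/4}m_a$, and let $\mathcal L_N$ be the conditional law of $W_1=N^{-3/4}M_N$ given the couplings. Let $f=f_1(W_1)\cdots f_k(W_k)$ with all $f_a\in C_c^\infty(\R)$. Multiply \eqref{stein} by $N^{3/4}$ and use Lemma~\ref{lem:mom}. In both settings we find that
\begin{equation}\label{hier}
 \E\,\partial_1f=\E\Big[fW_1\Big\{-s+\frac13W_1^2-\gamma\ssum_bW_b^2\Big\}\Big]
\end{equation}
holds up to an error $o(1)$. In setting (T), the contribution of $Q$ is $O(N^{1/2}\E\Theta^4)=O(N^{-1/6})$. The system \eqref{hier} is not closed, since level $k$ involves replica $k+1$. Nevertheless it has at most one solution.

\begin{proposition}[Characterisation]\label{prop:char}
Let $\nu$ be a random probability measure on $\R$, and let $W_1,W_2,\dots$ be conditionally independent with law $\nu$. Suppose that $\E[\1_{\{|W_1|\le K\}}W_2^2]<\infty$ for all $K$, and that \eqref{hier} holds for all $k$ and all $f$ as above. Then $\nu=\nu_A$ for a real random variable $A$. If $\gamma=0$, then $A=s$. If $\gamma>0$, the function \eqref{lawA} is integrable and proportional to the density of $A$.
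\end{proposition}

\begin{proof}
The variable $v=\nu(w^2)$ is almost surely finite. Let $\mathcal A$ be the algebra generated by the constants and the variables $\nu(f)$, $f\in C_c^\infty$. Differentiating along the tilts of $\nu$ by $e^{tw^2}$, $t\le0$, defines a derivation $D$ on $\mathcal A$, with $D\nu(f)=\nu(w^2f)-v\nu(f)$. For $f\in C_c^\infty$ put
\[
 p_f=\nu(wf),\qquad b_f=\nu(f'+swf-\kappa w^3f).
\]
For $\Phi=\prod_{b=2}^k\nu(f_b)$, the conditional expectation of $\prod_{b=2}^kf_b(W_b)$ times the starred sum in \eqref{hier} is $D\Phi+(n-1)v\Phi$. Using $Dp_f=\nu(w^3f)-vp_f$ and $\kappa=\frac13+\gamma$, we can rewrite \eqref{hier} as
\begin{equation}\label{ibp}
 \E[\Phi b_f]+\gamma\,\E\big[(D+nv)(\Phi p_f)\big]=0,\qquad\Phi\in\mathcal A,\ f\in C_c^\infty.
\end{equation}

Apply \eqref{ibp} to the pairs $(\Phi p_g,f)$ and $(\Phi p_f,g)$, and subtract. The second terms cancel, so $\E[\Phi(p_gb_f-p_fb_g)]=0$. The choice $\Phi=p_gb_f-p_fb_g$ shows that $p_gb_f=p_fb_g$ almost surely. By separability this holds for all $f,g$ at once. If $\nu\ne\delta_0$, some $p_g$ is nonzero, so there is a number $A$ with $b_f=(s-A)p_f$ for all $f$. That is,
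\[
 \nu\big(f'+(Aw-\kappa w^3)f\big)=0\qquad\text{for all }f\in C_c^\infty.
\]
This is the Stein equation of $\nu_A$, so $\nu=\nu_A$.

To exclude $\delta_0$, let $\chi(w)=\exp\{-w^2/(1-w^2)\}\1_{\{|w|<1\}}$, $u=\nu(\chi)$ and $f=w\chi$. Then $0\le p_f\le1-u$, and $u=1$ only if $\nu=\delta_0$. In that case $b_f=1$ and $p_f=Dp_f=0$. Take $\Phi=u^l$ in \eqref{ibp} and let $l\to\infty$. The variables $Du$, $Dp_f$ and $vp_f$ are integrable, and $lu^{l-1}p_f$ is bounded by $1$ and tends to zero. Dominated convergence gives $\P(\nu=\delta_0)=0$.

On the family $(\nu_a)$ we have $D=2\,d/da$ and $v=2\zeta'/\zeta$. Moreover, $a\mapsto\nu_a(\chi)$ is a decreasing diffeomorphism of $\R$ onto $(0,1)$. By polynomial approximation, \eqref{ibp} holds for $\Phi=\varphi(u)$ with $\varphi\in C^1[0,1]$. Every $\Psi(A)$ with $\Psi\in C_c^\infty(\R)$ has the form $\varphi(u)p_f$. Hence
\[
 \E[(A-s)\Psi(A)]=2\gamma\,\E\Big[\Psi'(A)+n\frac{\zeta'(A)}{\zeta(A)}\Psi(A)\Big].
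\]
For $\gamma=0$ this forces $A=s$. For $\gamma>0$, the only measures that satisfy it are the multiples of \eqref{lawA}.
\end{proof}

\begin{theorem}[The critical window]\label{thm:crit}
Assume \eqref{A} and $h=0$. Let $n\in\R$ satisfy $(3n-2)\theta<1$, and let $\sqrt N(\lambda_1-1)\to s\in\R$. Then $\mathcal L_N$ converges in distribution, for the weak topology, to $\nu_A$. Here $A=s$ if $\theta=0$, and otherwise $A$ has density proportional to \eqref{lawA}. All moments of $N^{-3/4}M_N$ converge as well.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mom}, all moments of $W_1$ are bounded. So the laws of the $\mathcal L_N$ are tight, and \eqref{hier} passes to every subsequential limit. Apply Proposition~\ref{prop:char}.
\end{proof}

\begin{corollary}[From the quenched to the annealed crossover]
Consider the dense model with $\beta=1$ and $h=0$, and let $0\le c<\infty$.
\begin{enumerate}
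\item If $n\in\R$ and $(p_N^4N^3)^{-1/2}\to c$, then $\mathcal L_N$ converges in probability to the law with density proportional to $\exp\{(3n-2)cx^2/48-x^4/12\}$.
\item If $n=2/3$ and $(p_N^8N^7)^{-1/2}\to c$, the same holds with $\exp\{cx^2/1440-x^4/12\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $t=1/(2p_NN)$. Under the original law, the mean of $NJ_{12}^k$ is $t^{k-1}\{1+(2^{k-1}-1)p_N\}$, and that of $\cosh^nJ_{12}$ is $1+O(p_Nt^2)$. Expanding $\cosh^nJ\tanh J$ gives
\[
 \lambda_1=1+\frac{3n-2}6t^2+\Big(\frac2{15}-\frac n4+\frac{n^2}8\Big)t^4+O(p_Nt^2+t^6).
\]
Thus $s=(3n-2)c/24$ in the first case and $s=c/720$ in the second.
\end{proof}

In particular, at $n=2/3$ the dilution threshold $N^{-3/4}$ of \cite{Eic26,KLS20} is replaced by $N^{-7/8}$.

\section{Fluctuations on the tricritical line}\label{sec:tri}

We now work in setting (T), where $n>1$ and $\kappa=n\gamma$. Laplace's method gives $\zeta(a)\sim Ca^{-1/2}e^{a^2/(4\kappa)}$ as $a\to\infty$. Therefore
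\begin{equation}\label{tail}
 \zeta(a)^ne^{-a^2/(4\gamma)}\sim Ca^{-n/2},
\end{equation}
and \eqref{lawA} is integrable exactly when $n>2$. To follow the mass that escapes for $n\le2$, we derive an identity for a single replica that is valid on all scales. Put
\[
 t_a=W_a^2,\qquad t=t_1,\qquad\Delta=t_1-t_2,\qquad R=1+t_1+t_2.
\]

\begin{lemma}[Reduction to one replica]\label{lem:one}
For all $\alpha\in\R$ and $l\ge0$,
\begin{equation}\label{trans}
 \E[R^\alpha|\Delta|^l]\le C\,\E R^\alpha.
\end{equation}
If $\alpha\ge0$ and $G$ is smooth with $|G^{(i)}(t)|\le C(1+t)^{\alpha-i}$ for $i\le3$, then, uniformly over such $G$,
\begin{equation}\label{one}
 \E\big[(2-n)G(t)+2tG'(t)-n\tau N^{-1/2}t^3G(t)\big]=O(\mathcal E),\qquad
 \mathcal E=\E R^{\alpha-1}+N^{-1/7}\E R^\alpha.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mom}, the event $\Theta>N^{-1/6+1/300}$ has probability smaller than any power of $N$. All integrands below are bounded by powers of $N$, so this event is negligible in our error estimates. Outside it, $N\Theta^7$, $\Theta$ and $N^{-1/2}(1+t_a)(1+t_b)$ are all $O(N^{-1/7})$.

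Let $B=R^\alpha(1+|\Delta|)^l$. Let $f$ be a smooth function of $W_1$, or of $(W_1,W_2)$, with $|f|+|\nabla^2f|\le CR^{1/2}B$ and $|\nabla f|\le CB$. Since $R\le CN^{1/2}\Theta^2$, multiplying \eqref{stein} by $N^{3/4}$ gives
\begin{equation}\label{scaled}
 \E\,\partial_1f=\E\Big[fW_1\Big\{\frac{t_1}3-\gamma\ssum_bt_b+N^{-1/2}Q\Big\}\Big]+O(N^{-1/7}\E B),
\end{equation}
where $Q$ is now evaluated at the $t_a$.

Take $f=W_1t_2\Delta^{2i-1}\phi(R)$, where $i\ge1$ and $|\phi^{(l)}(R)|\le CR^{\alpha-2-l}$ for $l\le2$. Since $|\Delta|\le R$, we may use $B=R^\alpha(1+|\Delta|)^{2i-2}$. Symmetrise \eqref{scaled} in the first two replicas. The terms containing $\phi'$ and $\gamma t_3$ vanish. The antisymmetric part of $Q$ is $\Delta$ times a linear form in the $t_a$. We obtain
\begin{equation}\label{rot}
\begin{split}
 \E\big[\phi\,(1+\kappa t_1t_2)\Delta^{2i}\big]={}&4(2i-1)\,\E\big[\phi\,t_1t_2\Delta^{2i-2}\big]\\
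 &+O\big(N^{-1/7}\E\big[B+R^{\alpha-2}t_1t_2\Delta^{2i}\big]\big).
\end{split}
\end{equation}
Let $a_i=\E[R^{\alpha-2}(1+t_1t_2)\Delta^{2i}]$, so that $a_0\le\E R^\alpha$. Note that $R^2\le C(1+t_1t_2)(1+\Delta^2)$. With $\phi=R^{\alpha-2}$, \eqref{rot} gives $a_i\le Ca_{i-1}+CN^{-1/7}(a_0+a_i)$. Hence $a_i\le Ca_0$ for each $i$, and the same bound on $R^2$ yields \eqref{trans}.

Now put $g(t)=tG(t)$ and $\bar t=(t_1+t_2)/2$. Use \eqref{rot} with $i=1$ and $\phi=4g'(\bar t)/R^2$. Since $4t_1t_2=(R-1)^2-\Delta^2$, \eqref{trans} gives
\[
 \kappa\,\E[g'(\bar t)\Delta^2]=4\,\E g'(\bar t)+O(\mathcal E).
\]
Between $t_1$ and $t_2$, the function $g'$ differs from $g'(\bar t)$ by at most $CR^{\alpha-1}(1+|\Delta|)^2$. As $1/(3\kappa)=(n-1)/n$, it follows that
\[
 \tfrac13\E[g(t_1)\Delta]=\tfrac16\E\big[(g(t_1)-g(t_2))\Delta\big]=\frac{2(n-1)}n\,\E g'(t)+O(\mathcal E).
\]
On the other hand, \eqref{scaled} with $k=1$ and $f=W_1G(t_1)$ gives
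\[
 \E[G(t)+2tG'(t)]=\tfrac13\E[g(t_1)\Delta]+N^{-1/2}\E[g(t_1)Q]+O(\mathcal E).
\]
By Lemma~\ref{lem:tau}, replacing $Q$ by $\tau t_1^2$ costs at most $CN^{-1/7}\sum_b\E[(1+t_1)^\alpha(1+|t_1-t_b|)]$. This is $O(\mathcal E)$ by \eqref{trans}. Combining the last two displays proves \eqref{one}.
\end{proof}

\begin{theorem}[Tricritical limit laws]\label{thm:tri}
Let $h=0$, $0<\theta<1$ and $(3n-2)\theta=1$. Assume that $\lambda_k=\theta^{k-1}+O(1/N)$ for each $k$, as in the sparse model with $\tanh\beta=\theta$ and $d\cosh^n\beta\tanh\beta=1$.
\begin{enumerate}
\item If $n<2$, then $N^{-5/6}M_N$ converges in distribution to the law with density proportional to $|x|^{1-n}\exp\{-n\tau x^6/6\}$, with $\tau$ as in \eqref{tau}.
\item If $n=2$, then $\log|M_N|/\log N$ converges in distribution to the uniform law on $[3/4,5/6]$.
\item If $n>2$, then $\mathcal L_N$ converges in distribution to $\nu_A$, where $A$ has density proportional to $\zeta(a)^ne^{-a^2/(4\gamma)}$. This density decays like $a^{-n/2}$ as $a\to\infty$.
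\end{enumerate}
\end{theorem}

\begin{proof}
Regard $\mathcal L_N$ as a random measure on $[-\infty,\infty]$, and let $\nu$ be a subsequential limit. By \eqref{trans} with $\alpha=0$, all moments of $W_1^2-W_2^2$ are bounded. Hence two samples from $\nu$ are almost surely both finite or both infinite, so $\nu(\R)\in\{0,1\}$. The same bound makes the terms of \eqref{hier} uniformly integrable. So if the event $\{\nu(\R)=1\}$ has positive probability, Proposition~\ref{prop:char} applies to $\nu$ conditioned on it.

Let $n>2$. Use \eqref{one} with $G=(1+t)^\alpha$, where $0<\alpha<\min\{1,(n-2)/2\}$. Since $\E R^\alpha\le2\E G(t)$, we get
\[
 (n-2-2\alpha)\,\E G(t)\le C+CN^{-1/7}\E G(t).
\]
Thus $W_1$ is tight, $\nu(\R)=1$ almost surely, and (3) follows.

For $n\le2$, \eqref{tail} and Proposition~\ref{prop:char} force $\nu(\R)=0$ almost surely. Hence $t\to\infty$ in probability, and $\E R^{-\alpha}\to0$ for all $\alpha>0$. Put $X=N^{-5/6}M_N$, so that $X^2=N^{-1/6}t$. By Lemma~\ref{lem:mom}, all moments of $X$ are bounded.

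Let $n<2$. For an integer $l\ge0$, use \eqref{one} with $G=t^{3l}$ and $\alpha=3l$, and divide by $N^{l/2}$. The error tends to zero, so
\[
 n\tau\,\E X^{6l+6}=(2-n+6l)\,\E X^{6l}+o(1).
\]
The moments of $n\tau X^6/6$ therefore converge to those of the Gamma law with shape $(2-n)/6$ and scale $1$. Since $X$ is symmetric, this proves (1).

Finally, let $n=2$ and $U=6\log(1+t)/\log N$, which is bounded. For an integer $l\ge0$, the function $G=U^{l+1}\log N$ satisfies the hypothesis of Lemma~\ref{lem:one} with $\alpha=1/2$, uniformly in $N$. Here $\mathcal E\le\E R^{-1/2}+CN^{-1/7+1/12}\to0$. Since $t\to\infty$ in probability, \eqref{one} gives
\[
 6(l+1)\,\E U^l=\tau\log N\;\E[X^6U^{l+1}]+o(1).
\]
For every $\delta>0$, the event $\{|U-1|>\delta\}$ contributes $o(1)$ to the right-hand side. Indeed, $X^6\le N^{-\delta/2}$ if $U<1-\delta$, and $\P(U>1+\delta)$ is smaller than any power of $N$. So the right-hand side has the same limit for every $l$, and the case $l=0$ shows that this limit is $6$. Thus $\E U^l\to1/(l+1)$, and $U$ is asymptotically uniform on $[0,1]$. Since $\log|M_N|/\log N-3/4-U/12\to0$ in probability, (2) follows.
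\end{proof}

\appendix
\section{Existence of the pressure}\label{app}

The following result was used in Theorem~\ref{thm:phase}(2). Its upper bound follows the scheme of Aizenman, Sims and Starr \cite{ASS03}. Its lower bound combines theorems of Bordenave and Caputo \cite{BC15} and of Dembo, Montanari and Sun \cite{DMS13}.

Let $\Xi_N(p)=\E_\rho\hZ^n$ for $N$ sites and $\rho_N=(1-p)\delta_0+p\delta_\theta$. Put $D=\lambda/\theta$ and $K(\pi)=\iint(1+\theta xx')^n\pi(dx)\pi(dx')$.

\begin{proposition}[The pressure]\label{prop:pressure}
For $0<\theta<1$, $n\in\R$ and $h>0$,
\[
 \lim_{N\to\infty}\frac1N\log\Xi_N(D/N)=\sup_{\pi=T\pi}\Big\{\log V(\pi)-\frac D2\big(K(\pi)-1\big)\Big\}.
\]
The limit on the left also exists for $h=0$.
\end{proposition}

\begin{proof}
The last claim follows because $N^{-1}\log\Xi_N$ is $|n|$-Lipschitz in $h$. Let $h>0$.

\emph{Upper bound.} By \eqref{onesite}, $\Xi_N(D/N)/\Xi_{N-1}(D/N)=\E_-V(\pi^-)+o(1)$. Raising $p$ from $D/N$ to $D/(N-1)$ in the cavity system adds, asymptotically, a Poisson number of edges with mean $D/2$ and with independent uniform endpoints. By Lemma~\ref{lem:comp}(1), the spins at these endpoints factorise as in \eqref{factor}. Hence
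\[
 \Xi_{N-1}(D/(N-1))\big/\Xi_{N-1}(D/N)=\E_-e^{D(K(\pi^-)-1)/2}+o(1).
\]
By Lemma~\ref{lem:fix}, all limits of $\pi^-$ are fixed points. So the upper limit of the increments of $\log\Xi_N(D/N)$ is at most the supremum. Sum the increments.

\emph{Lower bound.} Let $\pi=T\pi$. We build a marked tree. The root receives a mark with law $\pi$. A vertex with mark $x$ receives children with marks $x_1,x_2,\dots$, where $\xi=\{\theta x_i\}$ has its law under $\sE$ conditioned on $x(\xi)=x$.

The marks are determined by the unmarked tree. Indeed, $u=\artanh x$ solves $u=h+\sum_i\varphi(u_i)$ with $\varphi(u)=\artanh(\theta\tanh u)$. On $[h,\infty)$, the function $\varphi$ is bounded above and away from zero, and $\sup u\varphi'(u)/\varphi(u)<1$. For two nonnegative solutions $u,u'$, the supremum of $|\log(u/u')|$ over the tree is therefore finite and at most a fixed fraction of itself, so it is zero. In particular, the marks are the belief propagation messages with free boundary conditions.

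Let $\sQ$ be the law of the tree. It has density $z^n/V(\pi)$ with respect to the law $\Poi(D\sQ)$ of a root joined to a Poisson process of subtrees with intensity $D\sQ$. Cutting an edge at the root leaves a pair of rooted trees. By the Mecke formula, these pairs have intensity $\mathsf e=D(1+\theta xx')^n\,\sQ\otimes\sQ$. This measure is symmetric, so $\sQ$ is unimodular. The root degree has mean $DK(\pi)$ and exponential moments.

By \cite[Theorems~1.2 and~1.3]{BC15}, there are sets of graphs whose local limit is $\sQ$, whose mean degree tends to $DK(\pi)$, and whose $G(N,D/N)$-probability is at least $e^{-NI-o(N)}$, where
\[
 I=\lim_{l\to\infty}\Big\{H\big(\sQ_l\mid\Poi(D\sQ_{l-1})\big)-\tfrac12H\big(\mathsf e_{l-1}\mid D\,\sQ_{l-1}\otimes\sQ_{l-1}\big)\Big\}.
\]
Here subscripts denote truncation at the given depth, and $H(g\alpha\mid\alpha)=\int(g\log g-g+1)\,d\alpha$. This is the rate in \cite[(8), (10), (13)]{BC15}: on expanding the two entropies, the terms containing $\log\sQ_{l-1}$ cancel. By martingale convergence, both entropies tend to their untruncated values. Thus
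\[
 I=n\mathcal B-\log V(\pi)+\frac D2\big(K(\pi)-1\big),\qquad
 \mathcal B=\int\log z\,d\sQ-\frac12\int\log(1+\theta xx')\,d\mathsf e.
\]
Along any sequence of these graphs the degrees are uniformly integrable, because their means converge. By \cite[Theorem~1.9]{DMS13}, the Ising free energy along such a sequence converges to the Bethe value of the limiting tree. In our normalisation this says that $N^{-1}\log\hZ\to\mathcal B$. Hence $\liminf N^{-1}\log\Xi_N(D/N)\ge n\mathcal B-I$, as required.
\end{proof}

\end{document}
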